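\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\recmc}{\textsc{RecMC}}
\newcommand{\bnd}{\textsc{BndSafety}}
\newcommand{\Sum}{\textsc{Sum}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\Query}{\textsc{Query}}
\newcommand{\thry}{\mathit{Th}}
\newcommand{\safe}{\varphi_{\mathit{safe}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\qry}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\title{A Short Termination Proof for Bounded Safety Checking of Recursive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Termination Proof for Bounded Safety Checking}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the termination theorem of Komuravelli, Gurfinkel and Chaki. Given an oracle for the background theory, their routine \bnd{}, with exact projection, terminates for every order of its rules and every choice of interpolants. Hence their model checker \recmc{} finds a counterexample whenever there is one. The original proof uses six lemmas, an invariant on pending queries and two recurrences. Ours waits until the under-approximations stop changing and then applies the pigeonhole principle once. We also recover the polynomial bound for Boolean Programs, provided that inductiveness is tested at every bound. With Model Based Projection, termination is known to fail in general. Our argument proves it when each path has at most one call, and for all programs after one rule is changed.
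\end{abstract}

\section{Introduction}

A recursive program is \emph{safe} if none of its executions violates a given assertion. Safety is undecidable over theories such as Linear Arithmetic, but one can still ask that a model checker find every violation. For a checker that gradually raises a bound on the call-stack, this comes down to showing that the work at each bound ends.

Komuravelli, Gurfinkel and Chaki~\cite{kgc} proved this for \recmc{}, the algorithm behind the tool \textsc{Spacer}. Its bounded routine \bnd{} poses queries about individual procedures and records the answers as over- and under-approximations of their behavior. The central theorem~\cite[Theorem~2]{kgc} says that \bnd{} terminates.\footnote{Theorem numbers and pseudo-code refer to the arXiv version of~\cite{kgc}.} This is not obvious. The rules are non-deterministic, and queries are built from interpolants, which range over an infinite set. The proof in~\cite{kgc} follows both approximations as they change. It establishes an invariant on pending queries, deduces that no reachability fact is inferred twice, charges queries to these facts, and solves the resulting recurrences.

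Here we show that this accounting can be avoided. In an infinite run the under-approximation would eventually be constant, whether or not facts are inferred repeatedly. From then on, a second query from the same parent and call site would imply the first, and the rules forbid such a query. The argument needs no invariant on the set of pending queries and no counting, and it does not use soundness. It therefore applies to arbitrary initial approximations. This is the form that \recmc{} needs, whereas~\cite{kgc} states the theorem for empty ones.

Two companion statements of~\cite{kgc} need amendments. Termination with Model Based Projection (MBP) is false in general, as Tsukada and Unno discovered~\cite{tu22,tu24}. The bound for Boolean Programs fails if the printed inductiveness test, which inspects only the top bound, is taken literally. Appendix~\ref{app:div} gives an example of each. Neither affects the central theorem.

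This paper contributes (a)~a short proof of the termination theorem for the unchanged rules, contained in Appendix~\ref{app:term}, (b)~bounds on the number of steps, including a singly exponential one when a query of least bound is always chosen, and (c)~short proofs of the two companion statements in amended form.

\section{Overview}

\bnd{} keeps \emph{summary facts}, which over-approximate procedures, and \emph{reachability facts}, which under-approximate them. When these do not settle a query, it picks a call on some path and asks a query about the callee. Earlier calls on the path are replaced by summary facts, and later ones by reachability facts.

For an example, take the query $\top$ and the path
\[
  \Sigma_R(x)\land\Sigma_R(y)\land y=x+1,
\]
where $\Sigma_R$ stands for a call to a procedure $R(z)$. Suppose $R$ has the summary fact $z\ge0$ and no reachability facts. The second call yields the query $z\ge1$. If the summary later improves to $z\ge5$, the same call would yield $z\ge6$. This formula is new, but it implies the old one, and so it cannot be asked. If $z\ge1$ is still pending, the two queries overlap, which is forbidden. If $z\ge1$ has been refuted, then $z\ge6$ is refuted already.

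Thus a query can use a call site again only after a new reachability fact appears. Such facts run out: those at bound $0$ are determined by the paths, those at bound $1$ by the paths and the facts at bound $0$, and so on. Afterwards each query uses each call site at most once, and the run ends.

\section{Preliminaries}

Fix a first-order theory $\thry$. Satisfiability and implication are modulo $\thry$, and an \emph{oracle} decides them for the formulas that arise. Two formulas \emph{meet} if their conjunction is satisfiable. Otherwise each \emph{misses} the other.

A \emph{program} is a finite set of procedures, one of which is the main procedure $M$. A procedure $P$ has parameters $\bar v_P$ (inputs and outputs), locals $\bar\ell_P$, a predicate symbol $\Sigma_P$ and a body $\beta_P$. The body is a quantifier-free formula over $\bar v_P,\bar\ell_P$ in which \emph{calls} $\Sigma_R(\bar a)$ occur only positively. The \emph{paths} of $P$ are the prime implicants of $\beta_P$. They are finitely many conjunctions of literals, with no negated calls, and their disjunction is equivalent to $\beta_P$. A \emph{split} is a decomposition $\pi_u\land\Sigma_R(\bar a)\land\pi_v$ of a path. There are finitely many splits.

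Let $I$ be a model of $\thry$, and put $\sem{P}_I^{-1}=\emptyset$. For $b\ge0$, let $\sem{P}_I^b$ be the relation defined by $\exists\bar\ell_P\cdot\beta_P$ when each $\Sigma_R$ is read as $\sem{R}_I^{b-1}$. These relations increase with $b$. Since a path has finitely many calls, their unions $\sem{P}_I$ form the least solution of the implications $\beta_P\Rightarrow\Sigma_P(\bar v_P)$. Fix a property $\safe(\bar v_M)$. The program is \emph{safe} if $\safe$ holds on $\sem{M}_I$ for all $I$, and \emph{safe at bound $n$} if it holds on $\sem{M}_I^n$ for all $I$.

The algorithm stores finite sets $\rho(P,b)$ of reachability facts and $\sigma(P,b)$ of summary facts. These are formulas over $\bar v_P$, finitely many in all. For $b\ge0$ let
\[
  U^b(P)=\bigvee_{b'\le b}\ \bigvee\rho(P,b'),\qquad
  O^b(P)=\bigwedge_{b'\ge b}\ \bigwedge\sigma(P,b'),
\]
and let $U^{-1}(P)=O^{-1}(P)=\bot$. We write $U^b[\tau]$ and $O^b[\tau]$ for the results of substituting these formulas for the calls in $\tau$. We call $O^b$ \emph{inductive} if $O^b[\beta_P]$ implies $O^b(P)$ for every $P$. Facts are never deleted, so over time $O^b$ only gets stronger and $U^b$ only gets weaker.

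\section{Model Checking Recursive Programs}
\label{sec:algo}

We recall the algorithm of~\cite{kgc} and then state the results. The proofs are in the appendices.

\head{Main Loop}
\recmc{} starts with empty $\rho$ and $\sigma$ and performs rounds $n=0,1,\dots$, keeping the maps between rounds. Round $n$ runs \bnd{} with bound $n$. If the verdict is UNSAFE, \recmc{} returns it. Otherwise, every $\delta\in\sigma(P,n)$ that is implied by $O^n[\beta_P]$ is copied to $\sigma(P,n+1)$. If all summary facts at bound $n$ pass this test, \recmc{} returns SAFE.

\head{Bounded Safety}
A state of \bnd{} consists of $\rho$, $\sigma$ and a set of \emph{pending} queries. A query $\qry{P,\varphi,b}$ asks whether $P$ has an execution within bound $b$ that satisfies $\varphi$. Initially only the \emph{root} $\qry{M,\neg\safe,n}$ is pending. A step applies one of the following rules to any pending query $\qry{P,\varphi,b}$.

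\begin{description}
\item[\Sum.] Suppose $O^{b-1}[\beta_P]$ misses $\varphi$. Add to $\sigma(P,b)$ an \emph{interpolant}, that is, a formula over $\bar v_P$ that is implied by $O^{b-1}[\beta_P]$ and misses $\varphi$. (One such formula is $\neg\varphi$.) Remove each $\qry{P,\eta,c}$ with $c\le b$ such that $\eta$ misses the updated $O^c(P)$.

\item[\Reach.] Suppose $U^{b-1}[\pi]$ meets $\varphi$ for a path $\pi$ of $P$. Add the fact $\exists\bar\ell_P\cdot U^{b-1}[\pi]$ to $\rho(P,b)$. Remove each $\qry{P,\eta,c}$ with $c\ge b$ such that $\eta$ meets this fact.

\item[\Query.] Suppose $U^{b-1}[\beta_P]$ misses $\varphi$. Choose a split $\pi_u\land\Sigma_R(\bar a)\land\pi_v$ of a path of $P$, and let
\begin{equation}\label{eq:child}
  \psi\;=\;\exists\bar v_P,\bar\ell_P\cdot
  O^{b-1}[\pi_u]\land U^{b-1}[\pi_v]\land\varphi\land\bar w=\bar a,
\end{equation}
with the fresh variables $\bar w$ then renamed to $\bar v_R$. Add $\qry{R,\psi,b-1}$ to the pending queries, provided that
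\begin{description}
\item[(Q1)] $\psi$ meets $O^{b-1}(R)$,
\item[(Q2)] $\psi$ misses $U^{b-1}(R)$, and
\item[(Q3)] $\psi$ misses $\eta$ for every pending $\qry{R,\eta,b-1}$.
\end{description}
\end{description}

When nothing is pending, \bnd{} returns UNSAFE if $\neg\safe$ meets $U^n(M)$, and SAFE if $\neg\safe$ misses $O^n(M)$.

These are the rules of~\cite{kgc}. Conditions (Q1) and (Q2) are the last two premises of its \Query{} rule, expressed in terms of $\psi$. The equation $\bar w=\bar a$ spells out its renaming of arguments to parameters. Note that \Sum{} and \Reach{} always remove the query they are applied to. Also, (Q1) forces $b\ge1$, so all queries have bounds in $\{0,\dots,n\}$.

\head{Soundness and Complexity}
Call the maps \emph{valid} if, in every model $I$ of $\thry$, each fact in $\rho(P,b)$ defines a subset of $\sem{P}_I^b$ and each fact in $\sigma(P,b)$ defines a superset. Empty maps are valid.

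\begin{theorem}\label{thm:sound}
From valid initial maps, any verdict of \bnd{} on safety at bound $n$ is correct. Any verdict of \recmc{} on safety is correct.
\end{theorem}

The next statement is the main theorem. It places no restriction on the choice of rules, queries, paths, splits or interpolants, and its proof is independent of Theorem~\ref{thm:sound}.

\begin{theorem}\label{thm:term}
Given an oracle for $\thry$, \bnd{} terminates with a verdict, for every program, property, bound $n$ and initial maps $\rho,\sigma$.
\end{theorem}

\begin{corollary}\label{cor:cex}
Given an oracle for $\thry$, \recmc{} returns UNSAFE on every unsafe program.
\end{corollary}

Although the proof does not count steps, bounds can be read off from it. Let $p$ be the total number of paths in the program, and let $s\ge2$ bound the number of splits in any procedure.

\begin{corollary}\label{cor:steps}
\bnd{} takes $O(s^n(p+1)^{n(n+1)/2})$ steps. If each step is applied to a pending query of least bound, it takes $O(s^n(p+1)^n)$ steps.
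\end{corollary}

The first estimate is exponential in $n^2$, like the one in the appendix of~\cite{kgc}. The second is exponential only in $n$.

For Boolean Programs we amend the main loop. Let $\recmc^+$ be \recmc{}, except that after a SAFE verdict in round $n$ it returns SAFE whenever $O^b$ is inductive for \emph{some} $0\le b\le n$, in the manner of IC3~\cite{ic3}.

\begin{theorem}\label{thm:bool}
On a Boolean Program with $N$ procedures, each with at most $k$ parameters, $\recmc^+$ decides safety in $O(N^2\cdot2^{2k})$ rule applications.
\end{theorem}

\section{Model Based Projection}
\label{sec:mbp}

Let $\lambda=\exists\bar x\cdot\lambda_0$ with $\lambda_0$ quantifier-free. An \emph{MBP} for $\lambda$ is a function $\mathit{Proj}_\lambda$ with finite image. It maps each model $m$ of $\lambda_0$ to a quantifier-free formula, over the free variables of $\lambda$, that holds in $m$ and implies $\lambda$.

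The \emph{MBP rules} of~\cite{kgc} replace the formula $\lambda$ produced by \Reach{} or \Query{} with $\mathit{Proj}_\lambda(m)$. In \Reach{}, $m$ must also satisfy $\varphi$. In \Query{}, $m$ must also satisfy $O^{b-1}[\Sigma_R(\bar a)]$. Conditions (Q1) and (Q2) are tested on $\lambda$, and (Q3) on the formula actually created.

These rules can diverge~\cite{tu22,tu24}, contrary to~\cite[Theorem~5]{kgc}. The formula~\eqref{eq:child} changes with the summary facts, so a finite image for each $\lambda$ does not help. Moreover, a projection of a stronger formula need not be stronger. Following the principle used in~\cite{quic3,tu22,tu24}, we keep the projected formula fixed. Let $\lambda^\circ$ be~\eqref{eq:child} with the calls in $\pi_u$ replaced by $\top$. The \emph{amended} \Query{} rule chooses $m$ as above, but creates the formula
\begin{equation}\label{eq:fix}
  \mathit{Proj}_{\lambda^\circ}(m)\land\neg U^{b-1}(R).
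\end{equation}

\begin{theorem}\label{thm:mbp}
Assume an oracle and an MBP for $\thry$, and let the property, the initial facts and the interpolants be quantifier-free. Theorems~\ref{thm:sound} and~\ref{thm:term} and Corollary~\ref{cor:cex} hold for the MBP rules if (i)~every path has at most one call, or (ii)~the amended \Query{} rule is used.
\end{theorem}

\section{Related Work}

Reachability facts descend from the summary edges of Reps, Horwitz and Sagiv~\cite{rhs}. Over-approximations indexed by a bound and refined by queries come from IC3~\cite{ic3} and its extension GPDR~\cite{gpdr}. The ascending-chain argument in our proof of Theorem~\ref{thm:bool} is the usual one for IC3, and is also used in~\cite{kgc}.

The closest work is the original proof~\cite{kgc}. Several ingredients of ours are taken from it: a reachability fact is determined by a path and by lower facts, queries should be grouped by split, and (Q3) prevents repeating a pending query. Our arguments for soundness and for the absence of stuck states are condensed from~\cite{kgc} too. The difference lies in the proof that runs are finite. Passing to a tail on which $\rho$ is constant, a standard device in termination arguments, makes it unnecessary to show that \Reach{} makes progress. This removes the invariant on pending queries and both recurrences. It also reduces the analysis of queries under two changing maps to a single implication. We know of no shorter proof for this rule system.

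Gurfinkel, Shoham and Vizel~\cite[Lemma~5]{quic3} prove progress for an IC3 variant on transition systems, by showing that a blocked query is not rediscovered and that a fixed formula has finitely many projections. Theorem~\ref{thm:mbp}(i) is the analogue for \bnd{}. In their setting the projected formula contains no summary facts, so the main difficulty of Theorem~\ref{thm:term} does not arise.

Tsukada and Unno refuted the completeness claim for \recmc{} with MBP and designed refutationally complete procedures by structural induction~\cite{tu22,tu24}. Those are different algorithms, with their own control flow, whereas Theorem~\ref{thm:term} covers every run of the original rules. We claim neither the failure with MBP nor the principle of its repair as new.

\section{Conclusion}

With exact projection, \bnd{} terminates because its reachability facts stabilize, after which no query can use a split twice. The same argument handles MBP when the projected formula does not depend on the summary facts. We have not evaluated the amended rule experimentally. We also leave open whether a singly exponential bound holds for every order of the rules.

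\appendix

\section{Soundness (Proof of Theorem~\ref{thm:sound})}

Fix a model $I$ of $\thry$ and identify formulas with the relations they define. As $\sem{P}_I^b$ increases with $b$, valid maps satisfy
\begin{equation}\label{eq:sandwich}
  U^b(P)\subseteq\sem{P}_I^b\subseteq O^b(P)\qquad(b\ge-1).
\end{equation}
A fact added to $\rho(P,b)$ implies $\exists\bar\ell_P\cdot U^{b-1}[\beta_P]$. A fact added to $\sigma(P,b)$, by \Sum{} or by copying, is implied by $\exists\bar\ell_P\cdot O^{b-1}[\beta_P]$. Calls occur positively, so~\eqref{eq:sandwich} at $b-1$ shows that the maps stay valid. By~\eqref{eq:sandwich} at $n$, both verdicts of \bnd{} are correct, and so is the verdict UNSAFE of \recmc{}.

Suppose \recmc{} returns SAFE in round $n$. The only summary facts above bound $n$ are the copies just made, so the test shows that $O^n$ is inductive. Thus $O^n(M)$ contains $\sem{M}_I$. It also implies $\safe$, so the program is safe. \qed

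\section{Termination of \bnd{} (Proof of Theorem~\ref{thm:term})}
\label{app:term}

We show that every run is finite and can stop only with a verdict. The oracle serves only to make the steps effective.

\begin{lemma}[No Repeated Question]\label{lem:key}
Suppose \Query{} creates $\qry{R,\psi,c}$ and later $\qry{R,\psi',c}$, and $U^c(R)$ does not change in between. Then $\psi'$ does not imply $\psi$.
\end{lemma}

\begin{proof}
Suppose it does. At the later step $\psi'$ meets $O^c(R)$, by (Q1). So $\psi$ meets $O^c(R)$ then and at all earlier times, and \Sum{} has not removed the first query. By (Q2), $\psi$ misses $U^c(R)$ throughout, so \Reach{} has not removed it either. It is therefore still pending. But $\psi'$ is satisfiable and implies $\psi$, which violates (Q3). \qed
\end{proof}

\head{Main Proof}
Suppose a run is infinite. Then $\rho$ is eventually constant, by induction on $b\le n$: once the facts below bound $b$ stop changing, $U^{b-1}$ is fixed, and each path can contribute only one more fact at bound $b$.

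Since \Sum{} and \Reach{} remove queries, \Query{} is applied infinitely often. Let $b$ be the largest bound at which this happens. A query of bound $b$ is the root or is created by \Query{} at bound $b+1$, so there are only finitely many. Hence, after $\rho$ has become constant, \Query{} is applied twice to the same query with the same split. The two formulas~\eqref{eq:child} differ only in $O^{b-1}[\pi_u]$, which can only have become stronger. So the later formula implies the earlier one, contradicting Lemma~\ref{lem:key}.

It remains to see that a run cannot get stuck. Let $\qry{P,\varphi,b}$ be a pending query of least bound, and suppose neither \Sum{} nor \Reach{} applies to it. Then $\varphi$ misses $U^{b-1}[\beta_P]$ and meets $O^{b-1}[\pi]$ for some path $\pi$. Switch the calls of $\pi$ from $O^{b-1}$ to $U^{b-1}$ one at a time, from right to left. The first switch after which the path misses $\varphi$ gives a split satisfying (Q1) and (Q2). No pending query has bound $b-1$, so (Q3) holds and \Query{} applies.

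If nothing is pending, the root has been removed. From that step on, $\neg\safe$ misses $O^n(M)$ or meets $U^n(M)$, so a verdict is returned. \qed

\head{Proof of Corollary~\ref{cor:cex}}
An unsafe program is unsafe at some bound $n$. Every round ends by Theorem~\ref{thm:term}. By Theorem~\ref{thm:sound}, \recmc{} never returns SAFE, and it returns UNSAFE in round $n$ at the latest. \qed

\section{Complexity (Proofs of Corollary~\ref{cor:steps} and Theorem~\ref{thm:bool})}

A run of \bnd{} with $q$ applications of \Query{} has at most $2q+3$ steps, including initialization and the verdict. So it suffices to count created queries.

\head{Proof of Corollary~\ref{cor:steps}}
While the part of $\rho$ below bound $b$ is constant, at most $p$ facts are added at bound $b$. By induction, that part takes at most $(p+1)^b$ values in a run. For each value, a query of bound $b$ uses each split at most once, by Lemma~\ref{lem:key} as in the main proof. So it creates at most $s(p+1)^b$ queries in all. Hence
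\[
  q\le(s+\dots+s^n)(p+1)^{n(n+1)/2}\le2s^n(p+1)^{n(n+1)/2}.
\]

If a query of least bound is always chosen, at most one query is pending at each bound. Cut the run into at most $(p+1)^n$ phases in which $\rho$ is constant below bound $n$. Within a phase, each query creates at most $s$ others, and all new queries descend from those pending at its start. A phase therefore creates at most $\sum_{b=1}^n(s+\dots+s^b)\le4s^n$ queries. \qed

\head{Proof of Theorem~\ref{thm:bool}}
The added test is sound, because $O^b(M)$ implies $O^n(M)$, which implies $\safe$. Let $H=N2^k$.

We first bound the number of rounds. A fact in $\sigma(P,b')$ is implied by $O^{b'-1}[\beta_P]$ when it is added, and hence ever after. For $0\le b<b'$, $O^b$ implies $O^{b'-1}$. So $O^b[\beta_P]$ always implies $O^{b+1}(P)$. View $O^0,O^1,\dots$ as an increasing chain of sets of pairs (procedure, valuation). There are at most $H$ pairs, so at any time $O^b\equiv O^{b+1}$ for some $b\le H$, and this $O^b$ is inductive. Thus $\recmc^+$ stops by round $H$.

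Next we count the queries created in all rounds together. Call a triple $(R,c,v)$ \emph{open} if the valuation $v$ satisfies $O^c(R)\land\neg U^c(R)$, and \emph{closed} otherwise. A closed triple stays closed. Each created query $\qry{R,\psi,c}$ is eventually removed, by Theorem~\ref{thm:term}. We choose $v\models\psi$ such that $(R,c,v)$ is open at its creation and closed after its removal.
\begin{itemize}
\item If \Sum{} removes it, take $v\models\psi\land O^c(R)$ at its creation. This exists by (Q1), and the triple is open then by (Q2).
\item If \Reach{} removes it, take $v\models\psi\land U^c(R)$ just after its removal. The triple was open at creation by (Q2) and~\eqref{eq:sandwich}.
\end{itemize}
So the query is pending just before the unique step that closes its triple. By (Q3), no other query for $R$ and $c$ pending at that moment is satisfied by $v$. Distinct creations thus receive distinct triples. As $c<H$, at most $H^2$ queries are created, and there are at most $2H^2+3(H+1)$ steps. \qed

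\section{\bnd{} with MBP (Proof of Theorem~\ref{thm:mbp})}

The soundness proof is unchanged: projection only strengthens reachability facts, and the proof does not depend on which queries are asked. \Reach{} still removes its query, because $m$ satisfies both $\varphi$ and the new fact.

The formula $\psi$ created by \Query{} still satisfies (Q1) and (Q2). In case~(i), $m$ witnesses (Q1), and (Q2) holds because $\psi$ implies $\lambda$. In case~(ii), (Q2) is built into~\eqref{eq:fix}. The model $m$ satisfies the matrix of $\lambda^\circ$, and it falsifies $U^{b-1}(R)$ because $\lambda$ misses that formula. So $m$ again witnesses (Q1). Hence Lemma~\ref{lem:key} holds.

Now follow the main proof. For fixed $U^{b-1}$, each path yields finitely many facts, so in an infinite run $\rho$ is eventually constant. After that, some query uses some split infinitely often. In both cases the formula being projected is the same each time, since no summary facts are substituted into $\pi_u$. So the same $\psi$ is created twice, contradicting Lemma~\ref{lem:key}. The required models $m$ exist whenever the premises of the rules hold, so the arguments for a verdict and for Corollary~\ref{cor:cex} carry over. \qed

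\section{Divergence without the Amendments}
\label{app:div}

\head{The MBP Rules}
The following is a small instance of the failure found in~\cite{tu22}. Work over the rationals. Let $M$ have locals $x,y$ and no parameters, let $R$ and $S$ have the parameter $z$, and put
\begin{gather*}
  \beta_M=(0<x)\land(y-1<x)\land\Sigma_R(x)\land\Sigma_R(y),\\
  \beta_R=(0<z)\land\Sigma_S(z),\qquad\beta_S=\top,\qquad\safe=\bot.
\end{gather*}
The program is unsafe at bound $2$. Round $0$ only adds $\bot$ to $\sigma(M,0)$, and the inductiveness test fails.

In round $1$, suppose only the root is pending, $\rho$ is empty, and $\sigma(R,0)=\{1<z,\dots,j<z\}$. This holds initially with $j=0$. Apply \Query{} at the last call. The formula to be projected is
\[
  \exists x\cdot(y-1<x)\land(0<x)\land\dots\land(j<x).
\]
Choose the model $x=y=j+\frac12$, which also satisfies $O^0[\Sigma_R(y)]$. The MBP of~\cite{kgc} for rational arithmetic selects the lower bound on $x$ that is greatest in the model, here $j$, and replaces each literal $\ell<x$ by $\ell\le j$. The new query is equivalent to $\qry{R,z\le j+1,0}$. Since $O^{-1}[\beta_R]\equiv\bot$, \Sum{} can remove it with the interpolant $j+1<z$. We are back in the same situation with $j+1$ in place of $j$, so the run is infinite.

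\head{The Inductiveness Test}
Take the safe Boolean Program with $\beta_M=\Sigma_R(x)$, $\beta_R=x$ and $\safe=x$, where $x$ is the parameter of both procedures. In round $n$ of \recmc{}, queries for $R$ have bounds below $n$. By induction on $n$, $R$ has no summary fact at a bound $\ge n$ when the test is made, and none is copied. So $O^n[\beta_M]=\top$. The facts in $\sigma(M,n)$ together imply $x$, so they cannot all pass the test. Every round ends, but \recmc{} never returns. This is why Theorem~\ref{thm:bool} is stated for $\recmc^+$.

\end{document}
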